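# Optimal Duality-Gap Complexity for Convex–Concave Saddle Point Problems with One-Sided Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether quadratic growth in one variable can replace strong convexity in that variable when a smooth convex–concave saddle point problem must be solved to a small duality gap. The answer depends on a quantity that plays no role in minimization: the diameter $\Delta$ of the primal solution set. For smoothness $L$, growth modulus $\mu$ and dual radius $D$, we prove that the dimension-free gradient complexity of reaching gap $\epsilon$ is
$$\Theta\Big(\frac{LD}{\sqrt{\mu\epsilon}}+\frac{LD\Delta}{\epsilon}\Big),$$
apart from the additive logarithmic cost of strongly convex minimization. A unique primal solution therefore gives the rate $O(1/N^2)$ after $N$ gradients, even for non-bilinear objectives. A solution set of fixed positive diameter forces the worst-case rate $\Theta(1/N)$, although the primal error still decays as $O(1/N^2)$. The upper bound needs growth of the primal function only. It is attained by a deterministic method that also computes a bound on its own gap. The lower bound holds for randomized methods and under the stronger condition of one-sided quadratic gradient growth.

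## 1 Introduction

Let $X$ be a closed convex subset of a Euclidean space, and let $Y$ be a compact convex subset of a finite-dimensional normed space. We consider the saddle point (SP) problem
$$f^*=\min_{x\in X}\max_{y\in Y}f(x,y),\tag{1}$$
where $f$ is smooth, convex in $x$ and concave in $y$. Its primal function, dual function and duality gap are
$$P(x)\triangleq\max_{y\in Y}f(x,y),\qquad \phi(y)\triangleq\inf_{x\in X}f(x,y),\qquad \operatorname{Gap}(x,y)\triangleq P(x)-\phi(y).$$
In a zero-sum game, a small gap means that neither strategy can be exploited. In constrained optimization, it means that the multiplier $y$ proves the near-optimality of $x$.

The optimal rate for the gap is $O(1/N)$ in general. It improves to $O(1/N^2)$ when $f$ is strongly convex in $x$. Melcher, Jalilzadeh and Yazdandoost Hamedani [13] introduced two-sided quadratic functional growth (QFG) and two-sided quadratic gradient growth (QGG). These conditions allow non-unique solutions, and they replace strong convexity–strong concavity in proofs of linear convergence. The same authors name one-sided growth as a subject for future study.

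In this paper, we ask whether the *size of the solution set* matters once growth is one-sided. There is little reason to expect so, since growth is measured by the distance to that set, and a larger set is easier to reach. We show that the size is indeed harmless for the minimizing player, but that it determines the complexity for the maximizing player. A good dual point must perform well against every primal solution at once, and growth gives no control inside the solution set.

### 1.1 Related Work

**Minimization Problems.** Under QFG, restarted accelerated methods have the same complexity as under strong convexity, whatever the solution set [14]. For bilinear problems, homotopy smoothing [25] reaches $P(x)-f^*\le\epsilon$ in $\tilde O(\epsilon^{-1/2})$ steps when $P$ grows quadratically. Its primal–dual variant also assumes an error bound for the dual function. Lin and Deng [12] obtain $O(\epsilon^{-1/2})$ for objective error and infeasibility when the constraints are strongly convex. Zoll and Grimmer [26] obtain guarantees of this primal type from curvature aggregated by the optimal multipliers.

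**Saddle Point Problems.** Under strong convexity in $x$, the accelerated rate is known for bilinear coupling [3, 19], for objectives linear in $y$ [7], and for general objectives [11, 23], in the last case up to logarithms. Lower bounds with and without strong convexity appear in [20]. Strongly convex–strongly concave problems are treated in [9, 10, 21]. The linear rates in [4, 5, 13] rest on error bounds involving both players. For non-bilinear problems under one-sided growth alone, we know of no earlier bound on the gap better than the general $O(1/N)$. We also know of no lower bound that separates this condition from strong convexity.

**Dual Solutions and Certificates.** Computable gap bounds are studied in [17]. Carmon et al. [2] recover dual solutions from a primal solver by regularizing $y$ with increasing weights. We instead perturb $x$ by linear terms and cancel each residual with the next perturbation. This idea goes back to the proof of the open mapping theorem and its convex version [22], and to iterative refinement [6].

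**Contribution.** We propose a Tilted Primal–Dual (TPD) method whose cost depends on the diameters of the sublevel sets of $P$ (Theorem 4.5). Under quadratic growth, it reaches gap $\epsilon$ with $O(LD/\sqrt{\mu\epsilon}+LD\Delta/\epsilon)$ gradients plus an additive logarithmic term. It can also be run without knowing $\mu$ or $\Delta$ (Corollary 4.6). We then prove that both leading terms are optimal up to an absolute constant, even among randomized methods (Theorem 6.1). We also apply the method to convex programs and to bilinear games that are sharp for only one player.

## 2 Assumptions and Definitions

This section fixes the problem class and compares three one-sided growth conditions.

**Notation.** We write $z=(x,y)$, $Z=X\times Y$ and $F=(\nabla_xf,-\nabla_yf)$. The set of saddle points is $Z^*=X^*\times Y^*$, and $S(e)\triangleq\{x\in X:P(x)\le f^*+e\}$. Constants hidden in $O(\cdot)$ are absolute. One *oracle call* returns $f(z)$ and $F(z)$ at a point $z\in Z$.

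On $X$ we use $\mathbf D_X(x,x')=\frac12\|x-x'\|^2$. On $Y$ we allow the Bregman distance $\mathbf D_Y$ of any continuous, 1-strongly convex function whose subdifferential has a continuous selection. The second argument of $\mathbf D_Y$ always lies in the domain of that subdifferential. The entropy on a simplex is included.

**Assumption 2.1 (Convex–Concave Structure and Smoothness).** The function $f$ is continuously differentiable near $Z$ and convex–concave on $Z$, and $Z^*\ne\emptyset$. For all $z,z'\in Z$,
$$\begin{aligned}\|\nabla_xf(z)-\nabla_xf(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yf(z)-\nabla_yf(z')\|_*&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$
We denote by $L$ an upper bound on these three constants.

**Assumption 2.2 (Starting Point).** We are given $(x_0,y_0)\in Z$ and $D,R>0$ such that $\mathbf D_Y(y,y_0)\le D^2/2$ on $Y$. The ball of radius $R$ around $x_0$ contains a point of $X^*$ and, for each $y\in Y$, a minimizer of $f(\cdot,y)$ over $X$.

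If $X$ is bounded, one can take $R=\operatorname{diam}X$. Under quadratic growth, $R$ will enter only through a logarithm.

**Definition 2.3 (One-Sided Growth).** Let $\mu>0$, and let $z^\circ=(x^\circ,y^\circ)$ denote a point of $Z^*$ nearest to $z$. We consider three conditions, each required for all $z\in Z$.

1. *One-sided QGG:* $\langle F(z)-F(z^\circ),z-z^\circ\rangle\ge\mu\|x-x^\circ\|^2$.
2. *One-sided QFG:* $f(x,y^*)-f(x^*,y)\ge\frac\mu2\|x-x^\circ\|^2$ for every $(x^*,y^*)\in Z^*$.
3. *Primal quadratic growth (PQG):* $P(x)-f^*\ge\frac\mu2\|x-x^\circ\|^2$.

In Euclidean geometry, the first two are the conditions of [13] with the dual modulus set to zero. The following comparison uses the integration argument of [13, 14].

**Proposition 2.4.** *One-sided QGG implies one-sided QFG, which implies PQG, with the same $\mu$.*

*Proof.* Fix $y^*\in Y^*$ and let $x_t=x^\circ+t(x-x^\circ)$ for $t\in(0,1]$. The saddle point nearest to $(x_t,y^*)$ is $(x^\circ,y^*)$. Hence QGG and the optimality of $x^\circ$ give
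$$\langle\nabla_xf(x_t,y^*),x-x^\circ\rangle\ge\mu t\|x-x^\circ\|^2.$$
Integrating over $t$ and using $f(x^*,y)\le f^*$ gives QFG. For the second implication, take $y=y^*$ and use $P(x)\ge f(x,y^*)$. ∎

Strong convexity in $x$ makes $\phi$ smooth, which is the usual source of acceleration. The next example shows that growth does not have this effect.

**Example 1.** Let $f(x,y)=y_1x^2+y_2x+y_1$ with $X=[-1,1]$ and $Y=[0,1]\times[-1,1]$. The unique saddle point is $x^*=0$, $y^*=(1,0)$, and one-sided QFG holds with $\mu=2$. However, $\phi(0,y_2)=-|y_2|$.

**Example 2.** Let $f(x,y)=xy$ on $[-1,1]^2$. Then $P(x)=|x|$, so PQG holds. One-sided QFG fails because $f(\cdot,y^*)\equiv0$.

**Remark 2.5.** Suppose one-sided QFG holds and $\operatorname{diam}X^*\le\Delta$. Since $\|y-y^*\|\le2D$,
$$f(x,y)-f(x^\circ,y)\ge\tfrac\mu2\|x-x^\circ\|^2-2LD\|x-x^\circ\|.$$
Hence $f(\cdot,y)$ attains its minimum within $4LD/\mu$ of $X^*$. One can therefore take $R=\operatorname{dist}(x_0,X^*)+\Delta+4LD/\mu$, even if $X$ is unbounded.

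## 3 Proposed Method

Our basic step is mirror-prox [16]. Let $g$ be convex–concave on $Z$, let $G=(\nabla_xg,-\nabla_yg)$, and let $V$ be a Bregman distance on $Z$. The routine $\mathrm{MP}(g,V,T,\zeta_0)$ computes, for $t=0,\dots,T-1$,
$$w_t=\arg\min_{z\in Z}\{\langle G(\zeta_t),z\rangle+TV(z,\zeta_t)\},\qquad \zeta_{t+1}=\arg\min_{z\in Z}\{\langle G(w_t),z\rangle+TV(z,\zeta_t)\}.$$
It returns the average $\frac1T\sum_tw_t$ and the last point $\zeta_T$.

Algorithm 1 accelerates this routine. It applies to any convex–concave $h$ with the Lipschitz constants of Assumption 2.1.

---

**Algorithm 1** Accelerated Mirror-Prox, $\mathrm{AMP}(h,x^0,y^0,\alpha,\beta)$

1. Set $\kappa_x=1+L_{xx}/\alpha$ and $\kappa_y=1+L_{yy}/\beta$. If $\kappa_x>\kappa_y$, perform steps 2–3 with the two blocks exchanged, that is, on $(y,x)\mapsto-h(x,y)$.
2. Set $\bar z^0=z^0=(x^0,y^0)$ and
$$K=\Big\lceil2\sqrt{\kappa_y/\kappa_x}\Big\rceil,\qquad T=\Big\lfloor\kappa_x+\frac{2L_{xy}}{K\sqrt{\alpha\beta}}+\frac{4L_{yy}}{K^2\beta}\Big\rfloor,\qquad V=K^2(\alpha\mathbf D_X+\beta\mathbf D_Y).$$
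3. For $k=1,\dots,K$, with $\lambda_k=(2k-1)/k^2$:
   - $E_{k-1}(x)\gets K^2\alpha\,[\mathbf D_X(x,x^0)-\mathbf D_X(x,x^{k-1})]$;
   - $g_k(x,y)\gets k^2h\big(x,(1-\lambda_k)\bar y^{k-1}+\lambda_ky\big)+E_{k-1}(x)$;
   - $(\tilde z^k,z^k)\gets\mathrm{MP}(g_k,V,T,z^{k-1})$;
   - $\bar z^k\gets(1-\lambda_k)\bar z^{k-1}+\lambda_k\tilde z^k$.
4. Return $(\bar x,\bar y,x^+)=(\bar x^K,\bar y^K,x^K)$.

---

The main method takes radii $\rho_j$, which serve as estimates of the diameters of the sublevel sets of $P$.

---

**Algorithm 2** Tilted Primal–Dual (TPD) Method

1. **Input:** $\epsilon>0$ and $\rho_0,\dots,\rho_J>0$. Set $\epsilon_j=2^j\epsilon/9$, $\alpha_j=\epsilon_j/(512\rho_j^2)$ and $\beta_j=\epsilon_j/D^2$.
2. *Primal phase.* Set $\hat x=x_0$. For $j=J,\dots,0$, replace $\hat x$ by the first output of $\mathrm{AMP}(f,\hat x,y_0,\alpha_j,\beta_j)$.
3. *Tilting phase.* Keep $\hat x$ fixed and set $c_0=0$. For $j=0,\dots,J$:
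   - $(\bar x_j,\bar y_j,x_j^+)\gets\mathrm{AMP}\big(f-\langle c_j,x\rangle,\hat x,y_0,\alpha_j,\beta_j\big)$;
   - $c_{j+1}\gets4\alpha_j(x_j^+-\hat x)$ and $\pi_j\gets\langle c_j,\bar x_j-\hat x\rangle$.
4. With $W=\sum_{j=0}^J4^{-j}$, return $(\bar x,\bar y)=W^{-1}\sum_{j=0}^J4^{-j}(\bar x_j,\bar y_j)$ and
$$\Gamma=\sum_{j=0}^J4^{-j}\Big(\pi_j+\frac{\epsilon_j}2\Big)+4^{-J-1}\|c_{J+1}\|\,\big(R+\|\hat x-x_0\|\big).$$

---

The primal phase is a restart scheme of the kind used in [25]. The first call of the tilting phase shows that $f(\cdot,\bar y_0)$ lies above an affine function with value $f^*-O(\epsilon)$ at $\hat x$ and slope $O(\epsilon/\rho_0)$. Over a ball of radius $R$, this slope can cost far more than $\epsilon$. The next call is tilted so that it produces the opposite slope, magnified by four, plus a new residual. It therefore needs only a quarter of the weight in the average, and it can be solved half as accurately. Growth of $P$ keeps the solutions of the tilted problems near $\hat x$.

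## 4 Convergence Analysis

We begin with the standard estimate for mirror-prox [16].

**Lemma 4.1.** *Suppose that, in some norm, the generator of $V$ is 1-strongly convex and $G$ is $T$-Lipschitz. Then the output $(\tilde z,\zeta_T)$ of $\mathrm{MP}(g,V,T,\zeta_0)$ satisfies*
$$g(\tilde x,y)-g(x,\tilde y)\le V(z,\zeta_0)-V(z,\zeta_T)\qquad\forall z\in Z.$$

*Proof.* Add the three-point inequality for $w_t$, evaluated at $\zeta_{t+1}$, to the one for $\zeta_{t+1}$, evaluated at $z$. This gives
$$\begin{aligned}\langle G(w_t),w_t-z\rangle\le{}&T[V(z,\zeta_t)-V(z,\zeta_{t+1})]\\&+\langle G(w_t)-G(\zeta_t),w_t-\zeta_{t+1}\rangle-T[V(w_t,\zeta_t)+V(\zeta_{t+1},w_t)].\end{aligned}$$
The second line is nonpositive by Young's inequality. Average over $t$ and use that $g$ is convex–concave. ∎

Next, we analyze Algorithm 1. The order of its cost is known from [9], and related accelerated schemes appear in [10, 21]. We give a proof because we need an inequality that holds at every comparison point and retains the term $-\mathbf D_X(x,x^+)$.

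**Lemma 4.2.** *Algorithm 1 makes at most $10\sqrt{\kappa_x\kappa_y}+4L_{xy}/\sqrt{\alpha\beta}$ oracle calls. Its output satisfies, for all $z\in Z$,*
$$h(\bar x,y)-h(x,\bar y)\le\alpha\,[\mathbf D_X(x,x^0)-\mathbf D_X(x,x^+)]+\beta\,\mathbf D_Y(y,y^0).\tag{2}$$

*Proof.* We prove the stronger inequality with $-\beta\mathbf D_Y(y,y^K)$ added on the right. That statement is symmetric in the two blocks, and the proof treats both distances as general Bregman distances. We may therefore assume $\kappa_x\le\kappa_y$.

The number of calls is $2KT$. Its bound follows from $2\sqrt{\kappa_y/\kappa_x}\le K\le3\sqrt{\kappa_y/\kappa_x}$.

Each $E_k$ is affine. Hence $g_k$ is convex–concave, with block constants at most $K^2L_{xx}$, $2KL_{xy}$ and $4L_{yy}$. In the norm $K(\alpha\|x\|^2+\beta\|y\|^2)^{1/2}$, its operator has Lipschitz constant at most
$$\frac{L_{xx}}\alpha+\frac{2L_{xy}}{K\sqrt{\alpha\beta}}+\frac{4L_{yy}}{K^2\beta}\le T.$$
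Define
$$H_k(y)=K^2\beta\,[\mathbf D_Y(y,y^0)-\mathbf D_Y(y,y^k)],\qquad M_k(x,y)=k^2h(x,\bar y^k)+E_k(x)+H_k(y).$$
Since $g_k(x,\tilde y^k)=k^2h(x,\bar y^k)+E_{k-1}(x)$, Lemma 4.1 gives
$$M_k(x,y)\ge g_k(\tilde x^k,y)+H_{k-1}(y)\ge(2k-1)\,h(\tilde x^k,y)+M_{k-1}(\tilde x^k,y).$$
The second inequality uses concavity of $h(\tilde x^k,\cdot)$ and $k^2(1-\lambda_k)=(k-1)^2$. This recursion holds for every $x$, and $M_0=0$. Therefore
$$M_K(x,y)\ge\sum_{k=1}^K(2k-1)\,h(\tilde x^k,y)\ge K^2h(\bar x^K,y).$$
Dividing by $K^2$ completes the proof. ∎

We now state the conditions on the radii. Specific choices are given in Corollary 4.6.

**Assumption 4.3.** The input of Algorithm 2 satisfies:

- (a) $\rho_j\le\rho_{j+1}\le2\rho_j$ for $j<J$, and $\rho_J\ge R$;
- (b) $\operatorname{diam}S(\epsilon_j)\le\rho_j$ for $j\le J$.

The primal phase needs less than (b), because it involves only distances to $X^*$.

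**Lemma 4.4.** *Suppose Assumptions 2.1, 2.2 and 4.3(a) hold, and $\operatorname{dist}(x,X^*)\le\rho_j$ for all $x\in S(\epsilon_j)$ and all $j\le J$. Then the primal phase ends with $\hat x\in S(\epsilon_0)$.*

*Proof.* Suppose $\operatorname{dist}(\hat x,X^*)\le2\rho_j$ at the start of pass $j$, which is true for $j=J$. In (2), take $x$ to be the projection of $\hat x$ onto $X^*$, so that $f(x,\bar y)\le f^*$, and maximize over $y$. The new point satisfies
$$P(\hat x)-f^*\le2\alpha_j\rho_j^2+\epsilon_j/2\le\epsilon_j.$$
Its distance to $X^*$ is thus at most $\rho_j$, and $\rho_j\le2\rho_{j-1}$ when $j\ge1$. ∎

We can now prove the main upper bound.

**Theorem 4.5 (Convergence of TPD).** *Under Assumptions 2.1 and 2.2, Algorithm 2 makes*
$$O\left(\sum_{j=0}^J\left[\frac{L_{xy}D\rho_j}{\epsilon_j}+\Big(1+\rho_j\sqrt{\frac{L_{xx}}{\epsilon_j}}\Big)\Big(1+D\sqrt{\frac{L_{yy}}{\epsilon_j}}\Big)\right]\right)\tag{3}$$
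*oracle calls, and $\operatorname{Gap}(\bar x,\bar y)\le\Gamma$ for every choice of radii. If Assumption 4.3 also holds, then $\Gamma\le\epsilon$.*

*Proof.* A linear tilt does not change the Lipschitz constants, so (3) follows from Lemma 4.2.

*Step 1: the slopes telescope.* By the definition of $c_{j+1}$,
$$\frac{\alpha_j}2\big(\|x-\hat x\|^2-\|x-x_j^+\|^2\big)=\tfrac14\langle c_{j+1},x-\hat x\rangle-\frac{\|c_{j+1}\|^2}{32\alpha_j}.$$
Apply (2) to the tilted function and maximize over $y$. For every $x\in X$, we obtain
$$P(\bar x_j)-f(x,\bar y_j)\le\pi_j+\frac{\epsilon_j}2+\big\langle\tfrac14c_{j+1}-c_j,\;x-\hat x\big\rangle-\frac{\|c_{j+1}\|^2}{32\alpha_j}.\tag{4}$$
Drop the last term, multiply by $4^{-j}$ and sum over $j$. Convexity of $P$, concavity of $f(x,\cdot)$ and $c_0=0$ give
$$W\,[P(\bar x)-f(x,\bar y)]\le\sum_{j=0}^J4^{-j}\Big(\pi_j+\frac{\epsilon_j}2\Big)+4^{-J-1}\langle c_{J+1},x-\hat x\rangle.$$
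Choose a minimizer $x$ of $f(\cdot,\bar y)$ with $\|x-x_0\|\le R$. Since $W\ge1$ and the gap is nonnegative, we get $\operatorname{Gap}(\bar x,\bar y)\le\Gamma$.

*Step 2: linear growth away from $\hat x$.* From now on, let Assumption 4.3 hold. The numbers $\gamma_j\triangleq\epsilon_j/\rho_j$ are nondecreasing, and $\hat x\in S(\epsilon_0)$ by Lemma 4.4. Fix $x^*\in X^*$ with $\|x^*-x_0\|\le R$.

For $x\in X$, let $e=P(x)-f^*$. By convexity, the point $x^*+\frac{\epsilon_j}{\epsilon_j+e}(x-x^*)$ lies in $S(\epsilon_j)$. Hence $\gamma_j\|x-x^*\|\le e+\epsilon_j$. Since $\|\hat x-x^*\|\le\rho_j$, it follows that
$$\gamma_j\|x-\hat x\|\le P(x)-f^*+2\epsilon_j\qquad\forall x\in X.\tag{5}$$

*Step 3: the tilts stay small.* Suppose $\|c_j\|\le\gamma_j/2$, which holds for $j=0$. Then (5) gives
$$2|\pi_j|\le P(\bar x_j)-f^*+2\epsilon_j.$$
Taking $x=\hat x$ in (4) and using $f(\hat x,\bar y_j)\le f^*+\epsilon_j$ gives
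$$P(\bar x_j)-f^*\le\pi_j+\frac32\epsilon_j-\frac{\|c_{j+1}\|^2}{32\alpha_j}.$$
Combining the two inequalities, we find
$$|\pi_j|+\frac{\|c_{j+1}\|^2}{32\alpha_j}\le\frac72\epsilon_j.\tag{6}$$
In particular, $\|c_{j+1}\|^2\le112\,\alpha_j\epsilon_j\le\gamma_j^2/4$. By induction, (6) and $\|c_{j+1}\|\le\gamma_j/2$ hold for all $j\le J$.

Finally, $R+\|\hat x-x_0\|\le2R+\rho_0\le3\rho_J$. Therefore
$$\Gamma\le4\sum_{j=0}^J4^{-j}\epsilon_j+\frac38\,4^{-J}\epsilon_J\le9\epsilon_0=\epsilon.\qquad∎$$

**Corollary 4.6.** *Suppose Assumptions 2.1 and 2.2 hold, PQG holds with $\mu\le L$, and $\operatorname{diam}X^*\le\Delta$. Let $\epsilon\le LD^2$ and $\Lambda=\log(2+\mu R^2/\epsilon)$. In each case below, let $J$ be the first index with $\rho_J\ge R$.*

*(i) With $\rho_j=\Delta+\sqrt{8\epsilon_j/\mu}$, TPD reaches $\operatorname{Gap}(\bar x,\bar y)\le\epsilon$, and its number of oracle calls is*
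$$O\Big(\frac{LD}{\sqrt{\mu\epsilon}}+\frac{LD\Delta}\epsilon+\sqrt{\frac L\mu}\,\Lambda\Big).\tag{7}$$

*(ii) With $\rho_j=\sqrt{8\epsilon_j/\mu}$, the primal phase reaches $P(\hat x)-f^*\le\epsilon$ within $O\big(LD/\sqrt{\mu\epsilon}+\sqrt{L/\mu}\,\Lambda\big)$ calls, whatever the value of $\Delta$.*

*(iii) If $\mu$ and $\Delta$ are unknown, run TPD with $\rho_j=2^{j/2}\varrho$, starting from $\varrho=\sqrt{\epsilon/L}$ and doubling $\varrho$ until $\Gamma\le\epsilon$. The total number of calls is bounded by (7) plus $O(\Delta\sqrt{L/\epsilon}\,\Lambda)$.*

*Proof.* See Appendix A. ∎

**Remark 4.7.** By Proposition 2.4, the corollary covers one-sided QFG and one-sided QGG. The last term in (7) is the classical cost of smooth strongly convex minimization [18]. Section 6 shows that the other two terms are optimal.

## 5 Classes of Problems Satisfying Primal Growth

In this section, we describe two classes with $\Delta=0$. Neither requires any growth of the dual function. The first consists of convex programs
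$$\min_{x\in X}\{g_0(x):g(x)\le0\},\qquad g=(g_1,\dots,g_m),$$
where $X$ is compact and the $g_i$ are convex and twice continuously differentiable. Let $(x^*,y^*)$ be a KKT pair with $x^*\in\operatorname{int}X$. Take
$$f(x,y)=g_0(x)+\langle y,g(x)\rangle,\qquad Y=\{y\ge0:\|y\|_2\le D\},\qquad D\ge\|y^*\|_2+1,$$
with the Euclidean distance on $Y$ and $y_0=0$. The following is a standard exact-penalty argument (compare [8]).

**Proposition 5.1.** *Call $v$ critical if $\langle\nabla g_i(x^*),v\rangle\le0$ for every active constraint, with equality when $y_i^*>0$. If $\langle\nabla^2_{xx}f(x^*,y^*)v,v\rangle>0$ for all critical $v\ne0$, then PQG holds and $X^*=\{x^*\}$.*

*Proof.* Since $P=g_0+D\|[g]_+\|_2$, we have
$$P(x)-f^*\ge\big(f(x,y^*)-f^*\big)+\|[g(x)]_+\|_2+\langle y^*,[-g(x)]_+\rangle,\tag{8}$$
and all three terms are nonnegative. Suppose $P(x^*+t_kv_k)-f^*=o(t_k^2)$ for some $t_k\downarrow0$ and unit vectors $v_k\to v$. The last two terms force $v$ to be critical. The first forces $\langle\nabla^2_{xx}f(x^*,y^*)v,v\rangle=0$, a contradiction. Hence $P$ grows quadratically near $x^*$. Convexity of $P$ and boundedness of $X$ extend the growth to $X$, with a smaller modulus. ∎

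For these programs, (7) with $\Delta=0$ bounds the cost of obtaining
$$g_0(\bar x)\le f^*+\epsilon,\qquad\|[g(\bar x)]_+\|_2\le\epsilon,\qquad\min_{x\in X}f(x,\bar y)\ge f^*-\epsilon,$$
where the middle inequality follows from (8). No $g_i$ has to be strongly convex, and the multiplier need not be unique or strictly complementary.

The second class consists of games $f(x,y)=\langle Ax,y\rangle$ on compact sets for which $P(x)-f^*\ge\sigma\|x-x^*\|$ with $\sigma>0$. Every matrix game in which the minimizing player has a unique optimal strategy is of this kind, because $P$ is then polyhedral.

**Proposition 5.2.** *For such games, TPD reaches gap $\epsilon$ within $O\big((1+L_{xy}D/\sigma)\log(2+\sigma R/\epsilon)\big)$ oracle calls.*

*Proof.* Take $\rho_j=2\epsilon_j/\sigma$, and let $J$ be the first index with $\rho_J\ge R$. Assumption 4.3 holds. Since $L_{xx}=L_{yy}=0$, every term of (3) equals $1+2L_{xy}D/\sigma$. ∎

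Thus the full gap converges linearly at a rate that involves the sharpness of only one player. The condition measure of [5] involves both.

## 6 Optimality of the Bounds

We now show that the first two terms of (7) are necessary under the strongest condition in Definition 2.3. A method knows $X$, $Y$ and all constants. It chooses its queries and its output in $Z$ as arbitrary measurable functions of the earlier answers and a random seed.

**Theorem 6.1.** *There is an absolute constant $c_*>0$ with the following property. Let $L\ge2\mu>0$, $D,\epsilon>0$, $\Delta\ge0$ and $R\ge\Delta+\sqrt{\epsilon/\mu}$. Let $N$ be a positive integer with*
$$N\le c_*\Big(\frac{LD}{\sqrt{\mu\epsilon}}+\frac{LD\Delta}\epsilon\Big).$$
*Then there are compact convex sets $X,Y$ in Euclidean spaces such that, for every randomized method making fewer than $N$ oracle calls, some $f$ has these properties:*

*(i) Assumptions 2.1 and 2.2 hold, one-sided QGG holds with modulus $\mu$, and $\operatorname{diam}X^*\le\Delta$;*

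*(ii) with probability at least $9/10$, the dual output $y$ of the method satisfies $\phi(y)<f^*-\epsilon$.*

The instance is built from a chain of differences, as in [20]. Its solution set contains a long direction that cannot be found without traversing the whole chain. We choose this set to consist of nearly monotone sequences, so that projecting onto it reveals nothing about the later links. To handle randomization, we use random rotations and flat regions [1, 24], together with a maximum of shifted coordinates [15]. These modifications must preserve both the convex–concave structure and exact growth, and the next lemma provides functions that do so.

**Lemma 6.2.** *(a) There is a smooth convex–concave function $\chi$ on $\mathbb R^2$, with bounded Hessian, such that*
$$\chi(d,s)\le0\ \text{ if }d\ge-2,\qquad\chi(d,s)\ge0\ \text{ if }s\ge12,\qquad\chi(d,s)=-ds+2s-d-10\ \text{ on }[-\tfrac12,\tfrac12]^2.$$

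*(b) For $\delta>0$, there is a smooth convex function $\omega\ge0$ on $\mathbb R^N$, with bounded Hessian, such that $\omega(\delta,\dots,\delta)=0$. For each $k\le N$, there is a smooth function $\omega_k$ such that*
$$\omega(s)=\sum_{i=1}^Ns_i+\omega_k(s_1,\dots,s_k)\quad\text{whenever }|s_i|\le\frac{\delta}{8N}\text{ for all }i\ge k.$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent random variables with a fixed smooth even density supported on $[-\frac12,\frac12]$. Averaging a Lipschitz function over such shifts gives a smooth function with bounded Hessian.

(a) Define
$$\chi_0(d,s)=\min_{0\le w\le3}\Big\{ws+\max\big(|d+w-2|-d-10,\;-11w\big)\Big\}.$$
The expression in braces is jointly convex in $(d,w)$ and affine in $s$. Hence $\chi_0$ is convex–concave, and it is Lipschitz. Taking $w=0$ shows that $\chi_0\le0$ for $d\ge-4$. The second entry of the maximum shows that $\chi_0\ge0$ for $s\ge11$.

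On $[-1,1]^2$, the inequality $|d+w-2|\ge-s(d+w-2)$ gives $\chi_0\ge(2-d)s-d-10$. Equality is attained at $w=2-d$. The function $\chi(d,s)=\mathbb E\,\chi_0(d+\xi_1,s+\xi_2)$ therefore has the required properties.

(b) Define
$$b(s)=\sum_{i=1}^N(s_i-\delta)+4N\max_{i\le N}\Big(\delta-s_i-\frac{i\delta}{2N}\Big),\qquad\omega(s)=\mathbb E\,[b(s')]_+,\qquad s'_i=s_i+\frac{\delta\xi_i}{4N}.$$
Then $\omega$ is convex and nonnegative. At $s=(\delta,\dots,\delta)$ we have $b(s')\le\delta/8+\delta/2-2\delta<0$, so $\omega(s)=0$.

Now let $|s_i|\le\delta/(8N)$ for $i\ge k$. Then $|s_i'|\le\delta/(4N)$ for these $i$, so the maximum in $b(s')$ is attained at an index $i\le k$. Moreover, $m=\max_i(\delta-s_i')\ge3\delta/4$, and hence
$$b(s')\ge-Nm+4N(m-\delta/2)>0.$$
The positive part can thus be dropped, and taking expectations gives the claimed form. ∎

*Proof of Theorem 6.1.* *Step 1: the instance.* Let $\delta=D/\sqrt N$, and let $n$ be a large integer chosen below. Take $x_0=0$, $y_0=0$ and
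$$X=\{x\in\mathbb R^n:\|x\|\le R\},\qquad Y=\{(y_1,\dots,y_N)\in(\mathbb R^n)^N:\|y_i\|\le\delta\ \ \forall i\}.$$
Given orthonormal vectors $u_1,\dots,u_N$ and unit vectors $v_1,\dots,v_N$ in $\mathbb R^n$, write
$$t_i=\langle u_i,x\rangle,\qquad t_{N+1}=0,\qquad d_i=t_i-t_{i+1},\qquad s_i=\langle v_i,y_i\rangle.$$
Fix $\tau>0$ with $\tau\le\delta/(12N)$ and $4\tau\sup\|\nabla^2\omega\|\le1$. Set $C_0=4(2+\sup\|\nabla^2\chi\|)$, $\ell=L/(2C_0)$ and $c_*=1/(16C_0)$. Define
$$\begin{aligned}Q&=\{x:\|x\|\le\Delta/2,\ \ t_i\ge-\tau\text{ and }d_i\ge-2\tau\text{ for all }i\le N\},\\ \eta(d,s)&=(d+2\tau)(s-\delta)+\tau^2\chi(d/\tau,s/\tau),\end{aligned}$$
and
$$f(x,y)=\frac\mu2\operatorname{dist}(x,Q)^2+\ell\Big[\sum_{i=1}^N\eta(d_i,s_i)-4\tau\omega(s)\Big].\tag{9}$$

*Step 2: property (i).* The function $f$ is convex–concave. The linear map $(x,y)\mapsto(d,s)$ has norm at most 2, and the sum in (9) is separable in the pairs $(d_i,s_i)$. Hence the bracket has a $C_0$-Lipschitz gradient, and $\nabla f$ is Lipschitz with constant $\mu+L/2\le L$.

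By Lemma 6.2(a), $\eta(d,\delta)\ge0$ for all $d$, and
$$\eta(d,s)\le(d+2\tau)(s-\delta)\le0\qquad\text{if }d\ge-2\tau\text{ and }s\le\delta.\tag{10}$$
With $y^*=(\delta v_1,\dots,\delta v_N)$, it follows that $f(x,y^*)\ge\frac\mu2\operatorname{dist}(x,Q)^2$ on $X$ and that $f\le0$ on $Q\times Y$. Since $0\in Q\subseteq X$, we conclude that $f^*=0$, $y^*\in Y^*$ and $X^*=Q$. Thus both assumptions hold and $\operatorname{diam}X^*\le\Delta$.

The gradient of the first term in (9) is $\mu(x-x^\circ)$, which vanishes at $x^\circ$. The bracket contributes a monotone operator to $F$. Hence one-sided QGG holds with modulus $\mu$.

*Step 3: a good dual point must find $v_N$.* Let $y\in Y$ satisfy $s_N\le\delta/2$. Put
$$r=\frac\Delta2+\sqrt{\frac\epsilon\mu},\qquad x=\frac r{\sqrt N}\sum_{i=1}^Nu_i\in X.$$
Then $d_i=0$ for $i<N$, and $d_N=r/\sqrt N$. The point $\frac{\Delta}{2r}x$ lies in $Q$, so $\operatorname{dist}(x,Q)\le\sqrt{\epsilon/\mu}$. The bound on $N$ implies $N\le\ell Dr/(4\epsilon)$. By (10),
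$$\phi(y)\le f(x,y)\le\frac\epsilon2-\frac{\ell Dr}{2N}\le-\frac{3\epsilon}2.\tag{11}$$

*Step 4: each call reveals one link.* For $k\le N$, consider the open set
$$O_k=\{(x,y):|t_i|<\tau/4\text{ and }|s_i|<\tau/4\text{ for }k\le i\le N\}.$$
We claim that $f$ agrees on $O_k$ with an everywhere differentiable function $f_k$ that depends on the hidden vectors only through $(u_i,v_i)_{i\le k}$. Let
$$Q_k=\{x:\|x\|\le\Delta/2,\ \ t_i\ge-\tau\ (i<k),\ \ d_i\ge-2\tau\ (i<k-1)\}\supseteq Q,$$
and let $p$ be the projection of $x$ onto $Q_k$. The component of $p$ orthogonal to $u_1,\dots,u_{k-1}$ is constrained only by the norm bound. It therefore equals the corresponding component of $x$ multiplied by a number in $[0,1]$. On $O_k$, this gives $|\langle u_i,p\rangle|<\tau/4$ for $i\ge k$. Together with $\langle u_{k-1},p\rangle\ge-\tau$ when $k>1$, these bounds imply the remaining constraints of $Q$. Thus $\operatorname{dist}(x,Q)=\operatorname{dist}(x,Q_k)$ on $O_k$.

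For $i\ge k$, Lemma 6.2(a) gives, on $O_k$,
$$\eta(d_i,s_i)=4\tau s_i-(\delta+\tau)d_i-2\tau\delta-10\tau^2.$$
These $d_i$ sum to $t_k$, and the terms $4\tau s_i$ cancel against $\omega$ by Lemma 6.2(b). Up to a fixed additive constant, we may therefore take
$$f_k=\frac\mu2\operatorname{dist}(x,Q_k)^2+\ell\Big[\sum_{i<k}\big(\eta(d_i,s_i)-4\tau s_i\big)-(\delta+\tau)t_k-4\tau\omega_k(s_1,\dots,s_k)\Big].$$

*Step 5: random directions.* Draw the orthonormal frame $(u_i)$ and the unit vectors $v_i$ uniformly and independently. Fix the seed of the method. We may assume that it makes exactly $N-1$ calls, and we regard its output as query number $N$.

Let $z_1',\dots,z_N'$ be the queries produced when call $k$ is answered using $f_k$. If the method is undefined on such a history, let it query the origin. Then $z_k'$ depends only on $(u_i,v_i)_{i<k}$. Conditionally on these vectors, each $u_i$ and each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. At $z_k'$, we thus have
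$$\mathbb E\,[t_i^2+s_i^2]\le\frac{R^2+D^2}{n-N}\qquad(i\ge k).$$
By Markov's inequality and a union bound, the probability that $z_k'\notin O_k$ for some $k$ is at most
$$\frac{16N^2(R^2+D^2)}{\tau^2(n-N)}.$$
Since $\tau$ does not depend on $n$, we can choose $n$ so that this is at most $1/10$.

Outside this event, Step 4 and induction show that the true queries are $z_1',\dots,z_N'$. The output then lies in $O_N$, and (11) applies to it. Averaging over the seed shows that some fixed choice of the hidden vectors has property (ii). ∎

**Remark 6.3.** For deterministic methods, the same bound holds with bilinear coupling. Take $\tau=0$ in the definition of $Q$, and let
$$f=\frac\mu2\operatorname{dist}(x,Q)^2+\ell\sum_id_i(s_i-\delta).$$
Steps 2 and 3 are unchanged. As in Step 4, the value and gradient at a point with $t_i=s_i=0$ for all $i\ge k$ depend only on $(u_i,v_i)_{i\le k}$. With $n=2N$, it suffices to choose $u_k$ and $v_k$ orthogonal to the corresponding blocks of the first $k$ queries.

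## 7 Conclusion and Future Directions

We determined the cost of reaching a small duality gap under one-sided quadratic growth. The leading terms are the same for one-sided QGG, one-sided QFG and growth of the primal function, and randomization does not improve them. Quadratic growth is as useful as strong convexity when $\Delta=O(\sqrt{\epsilon/\mu})$. Beyond that scale, the worst-case cost of the dual solution is of order $LD\Delta/\epsilon$, while the accelerated bound for the primal solution remains valid.

In our hard instances, the dimension of $X^*$ grows as $\epsilon$ decreases. The optimal complexity for a solution set of prescribed dimension remains open. It would also be useful to know whether a single-loop method, such as the one in [13] with suitable parameters, can attain (7).

## Appendix A: Proof of Corollary 4.6

All three choices of radii satisfy Assumption 4.3(a). They also satisfy $\rho_j\sqrt{L/\epsilon_j}\ge1$. Hence the $j$-th term of (3) is
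$$O\Big(\frac{LD\rho_j}{\epsilon_j}+\rho_j\sqrt{\frac L{\epsilon_j}}\Big).\tag{12}$$
By PQG, every point of $S(\epsilon_j)$ is within $\sqrt{2\epsilon_j/\mu}$ of $X^*$. Therefore
$$\operatorname{diam}S(\epsilon_j)\le\Delta+\sqrt{8\epsilon_j/\mu}.\tag{13}$$

*Part (i).* Assumption 4.3(b) is exactly (13), and $J+1=O(\Lambda)$. The expression (12) becomes
$$O\Big(\frac{LD\Delta}{\epsilon_j}+\frac{LD}{\sqrt{\mu\epsilon_j}}+\Delta\sqrt{\frac L{\epsilon_j}}+\sqrt{\frac L\mu}\Big).$$
The first three terms decrease geometrically in $j$. Since $\epsilon\le LD^2$, we have $\Delta\sqrt{L/\epsilon}\le LD\Delta/\epsilon$. Summing over $j$ gives (7).

*Part (ii).* The hypothesis of Lemma 4.4 holds by PQG. The number of calls is bounded as in part (i), with $\Delta$ replaced by zero.

*Part (iii).* By Theorem 4.5, the gap is at most $\epsilon$ whenever the test $\Gamma\le\epsilon$ succeeds. Let $\varrho^*=\Delta+\sqrt{\epsilon/\mu}$. By (13), Assumption 4.3 holds as soon as $\varrho\ge\varrho^*$. The first such trial value $\bar\varrho$ is at most $2\varrho^*$, because $\sqrt{\epsilon/L}\le\varrho^*$.

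By (12), a trial with value $\varrho$ costs
$$O\Big(\frac{LD\varrho}\epsilon+\varrho\sqrt{\frac L\epsilon}\,\log\Big(2+\frac R\varrho\Big)\Big).$$
Summing over $\varrho=2^{-i}\bar\varrho$ for $i\ge0$ gives $O\big(LD\varrho^*/\epsilon+\varrho^*\sqrt{L/\epsilon}\,\Lambda\big)$, which is the stated bound. ∎

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[2] Y. Carmon, A. Jambulapati, L. O'Carroll, and A. Sidford. Extracting dual solutions via primal optimizers. arXiv:2412.02949.

[3] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming*, 159, 2016.

[4] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

[5] A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133, 2012.

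[6] A. M. Gleixner, D. E. Steffy, and K. Wolter. Iterative refinement for linear programming. *INFORMS Journal on Computing*, 28, 2016.

[7] E. Y. Hamedani and N. S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM Journal on Optimization*, 31, 2021.

[8] S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17, 1979.

[9] D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653.

[10] G. Lan and Y. Li. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814.

[11] T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. arXiv:2002.02417.

[12] Z. Lin and Q. Deng. Faster accelerated first-order methods for convex optimization with strongly convex function constraints. arXiv:2212.11143.

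[13] C. Melcher, A. Jalilzadeh, and E. Yazdandoost Hamedani. Linear convergence of a unified primal–dual algorithm for convex–concave saddle point problems with quadratic growth. arXiv:2510.11990.

[14] I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[16] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

[17] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

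[19] Yu. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM Journal on Optimization*, 16, 2005.

[20] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

[21] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[22] S. M. Robinson. Regularity and stability for convex multivalued functions. *Mathematics of Operations Research*, 1, 1976.

[23] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Efficient algorithms for smooth minimax optimization. *Advances in Neural Information Processing Systems*, 2019.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 2016.

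[25] Y. Xu, Y. Yan, Q. Lin, and T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. arXiv:1607.03815.

[26] A. Zoll and B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566.
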